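# Quantile Regression for Failure-Time Data with Endogenous Time-Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-dependent covariates are often related to prognosis for reasons that are not recorded. We determine when their quantile effects can be recovered without an instrument. The model is log-linear and rank preserving, with slopes that vary smoothly over the quantiles. The covariates are bounded and are observed only until failure or independent censoring. The baseline failure time may depend on the entire covariate path, provided that its conditional density is positive with locally integrable variation, and that every path leaves some chance of surviving the follow-up. We prove that two slope functions are observationally equivalent exactly when the difference of their linear predictors is a semimartingale. For diffusions and treatment switches the data therefore exclude no slope function. For covariates of fractional Brownian type with index $H\ne1/2$, the slopes are identified at every quantile reached during follow-up. In that case, under uniform bounds on the model, the minimax rate is $n^{-(1-H)/2}$ for a constant slope. For an $m$-smooth coefficient curve, $m\ge2$, over quantile levels that are surely reached, it is $n^{-m(1-H)/(2m+1-H)}$.

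**Keywords:** quantile regression; time-dependent covariates; survival analysis; unmeasured confounding; semimartingale; minimax rate.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) allows a covariate to act differently on short and on long lifetimes. When the covariate changes during follow-up, its effect can be described by a change of clock. In the model of Robins and Tsiatis (1992), a subject uses up a baseline lifetime $\tau$ at speed $\exp\{\gamma'X(t)\}$, and $\tau$ is independent of the covariate path. Gorfine, Goldberg and Ritov (2017) required only one quantile of $\tau$ to be free of the path, and estimated the coefficients of that quantile with a time-invariant instrument. Further quantile models with time-dependent covariates were developed by Chen (2019) and by Chu, Sit and Ying (2025). This work asks what can be learned when no quantile of $\tau$ is free of the path.

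Existing methods for endogenous covariates replace independence by other information. This may be a randomized assignment or another instrument (Robins and Tsiatis, 1991; Chernozhukov and Hansen, 2005; Beyhum et al., 2022; Bu et al., 2026), a record of all the confounders (Robins, 1992), or mixed proportional hazards models for both treatment and outcome (Abbring and van den Berg, 2003). We assume none of these. We retain only positivity and bounded variation of the conditional density of $\tau$, a condition of the kind usually listed among the technical assumptions of quantile regression.

Theorem 1 finds the exact identified set under this condition. In particular, a constant slope is identified if and only if no nonzero linear combination of the covariates is a semimartingale. When the variation is integrable, one estimator, which uses no knowledge of the covariate law, approaches the identified set. Theorems 2 and 3 give matching upper and lower risk bounds for covariates of fractional Brownian type, under uniform versions of the assumptions. For a constant slope, the optimal estimator needs three covariate readings from each subject who fails, and does not need the index $H$.

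The use of rapid variation in an exposure to overcome confounding has several precedents.

- The case-crossover design (Maclure, 1991) compares the exposure at failure with the same subject's earlier exposure, as our estimating function does. Shahn, Hernán and Robins (2023) justify that design under assumptions that include a rare outcome, a constant effect, no exposure trend and no time-modified confounding.
- Honoré (1990) and Heckman and Taber (1994) use time variation of covariates to identify duration models with independent heterogeneity.
- In spatial regression, Paciorek (2010) stressed the relative scales of exposure and confounder. Datta and Stein (2025) characterize when the slope between two Gaussian fields is consistently estimable, and estimate it by local differencing.

In the spatial problem an entire outcome field is observed. Here each subject supplies at most one event, and the covariate path is lost at that event. This loss is what makes the semimartingale property the dividing line. We also use the fact that the conditional densities of a random time form martingales (Jacod, 1985; El Karoui, Jeanblanc and Jiao, 2010). We are not aware of earlier versions of the identification criterion or of the rates.

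Two examples show the range of the result. In the Stanford heart transplant study (Crowley and Hu, 1977), each covariate jumps at most once. If donors may be allocated according to unrecorded prognosis, every slope function is compatible with the data. Now consider an environmental exposure that fluctuates like a fractional Brownian motion with $H=1/3$. Frail subjects may have different exposure levels, trends and peaks. A constant effect is nevertheless estimable at the rate $n^{-1/3}$.

## 2. Model and Estimation

### 2.1 The model

Follow-up takes place on $[0,1]$. The covariate $X(t)\in\mathbb R^p$ is càdlàg, and $|X(t)|\le1$ in Euclidean norm. Write $\bar X(t)$ for its path up to $t$, and $\bar X=\bar X(1)$. As in Gorfine et al. (2017), the path is defined after failure but is not observed there.

Fix a constant $K\ge2$, and let a dot denote a derivative. Let $\mathcal G$ be the set of functions $b:[0,e^K]\to\mathbb R^p$ such that
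$$
|b|\le K,\qquad |\dot b|\le K,\qquad \dot b\text{ is $K$-Lipschitz},\qquad a|\dot b(a)|\le1-1/K .
$$
The last condition prevents quantiles from crossing. The set $\mathcal G$ is compact in the supremum norm $\|\cdot\|_\infty$. For $b\in\mathcal G$, let the clock $A^b_t$ be the root $a$ of
$$
a=\int_0^t\exp\{b(a)'X(s)\}\,ds ,
$$
and put $b_t=b(A^b_t)$. By Lemma 1 of the Appendix, the root is unique and increases in $t$.

Let $\gamma\in\mathcal G$ be the true slope function, write $A_t=A_t^\gamma$, and let $\tau>0$ be the baseline failure time. The model states that $T\le t$ if and only if $\tau\le A_t$, for $t\le1$. A subject who fails during follow-up thus satisfies
$$
\tau=\int_0^T\exp\{\gamma(\tau)'X(t)\}\,dt. \tag{1}
$$
Let $\tau_q$ be the marginal $q$th quantile of $\tau$. The intercept and slopes at level $q$ are
$$
\beta(q)=\{-\log\tau_q,\ \gamma(\tau_q)'\}' .
$$
If everyone were assigned the path $x(\cdot)$, the $q$th quantile of the failure time would be the time at which $\int_0^t\exp\{-\log\tau_q+\gamma(\tau_q)'x(s)\}ds$ reaches one.

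A constant $\gamma$, with $\tau$ independent of $\bar X$, gives the Robins–Tsiatis model. If $\mathrm{pr}(\tau\le\tau_q\mid\bar X)=q$, then $\beta(q)$ is the coefficient of Gorfine et al. (2017). We impose neither restriction. On the other hand, (1) specifies the effect at all quantiles reached during follow-up, whereas their model may be posed at a single level.

### 2.2 The estimation procedure

Let $C$ be a censoring time with $G(t)=\mathrm{pr}(C>t)$. Put $Y=\min(T,C,1)$ and $\Delta=I\{T\le\min(C,1)\}$. The data are $n$ independent copies of $\{Y,\Delta,\bar X(Y)\}$.

Let $\pi$ be the conditional density of $\tau$ given $\bar X$. By Lemma 1, the conditional subdensity of an observed failure at $t$ is
$$
g_t\exp\{\gamma_t'X(t)\},\qquad g_t=G(t)\,\pi(A_t)/D_t , \tag{2}
$$
where $D_t\in[1/K,2]$ is Lipschitz in $t$. The factor $g_t$ is unknown and may depend on the past and the future of the path. It will, however, have bounded variation in $t$. Once the exponential factor is removed by weighting, shifting the failure time by $h$ changes its weighted distribution by only $O(h)$.

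For a lag $h\in(0,1)$, call $\xi$ a *test process* if $\xi(t)$ is a measurable function of $\{t,\bar X(t)\}$, $|\xi|\le1$, and $\xi=0$ outside $[0,1-h]$. Define
$$
U_n(b;h,\xi)=\frac1n\sum_{i=1}^n\Delta_i\exp\{-b_{i,Y_i}'X_i(Y_i)\}\,\{\xi_i(Y_i-h)-\xi_i(Y_i)\},
$$
where $b_{i,t}$ is $b_t$ computed from the $i$th path. Put $\delta_t=\gamma_t-b_t$ and $Q_t=g_t\exp\{\delta_t'X(t)\}$. By (2) and a shift of the time variable, the mean of $U_n$ is
$$
u(b;h,\xi)=E\int_0^{1-h}(Q_{t+h}-Q_t)\,\xi(t)\,dt. \tag{3}
$$
Let $\|g\|_V$ be the sum of $\sup|g|$ and the total variation of $g$ on $[0,1]$. At $b=\gamma$ we have $Q=g$, so that
$$
|u(\gamma;h,\xi)|\le h\,E\|g\|_V. \tag{4}
$$

We estimate $\gamma$ by keeping $|U_n|/h$ small over many test processes. Let $\mathcal A$ be the countable algebra generated by the sets $\{(t,\bar X):t>r,\ X_l(s)\le x\}$, where $X_l$ is a coordinate of $X$, and $x$ and $0\le s\le r\le1$ are rational. Enumerate as $(h_j,\xi^j)$ all the pairs with $h\in\{1/2,1/4,\dots\}$ and $\xi=(2I_B-1)I_{[0,1-h]}$, $B\in\mathcal A$. Choose $k_n\to\infty$ with $\sum_{j\le k_n}h_j^{-1}=o(n^{1/2})$. Let $\mathcal B$ be a closed subset of $\mathcal G$ containing $\gamma$, such as $\mathcal G$ itself or the constant functions. Define
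$$
\hat\gamma\in\arg\min_{b\in\mathcal B}\ \max_{j\le k_n}\ |U_n(b;h_j,\xi^j)|/h_j .
$$

## 3. Asymptotic Properties

Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $X$. Stopping times and semimartingales refer to this filtration, on $[0,1]$. Recall that a semimartingale is the sum of a local martingale and an adapted càdlàg process of finite variation.

A càdlàg process $g$, not necessarily adapted, has *locally integrable variation* if there are increasing stopping times $\sigma_k\in[0,1]\cup\{\infty\}$ with $\mathrm{pr}(\sigma_k=\infty)\to1$ and $E\|gI_{[0,\sigma_k)}\|_V<\infty$. The regularity conditions are as follows.

**(A1)** $C$ is independent of $(\tau,\bar X)$, and $G(1)>0$.

**(A2)** The conditional density $\pi$ exists. Almost surely, $t\mapsto\pi(A_t)$ is càdlàg with a positive infimum on $[0,1]$, and $\mathrm{pr}(T>1\mid\bar X)>0$.

**(A3)** The process $\pi(A)$ has locally integrable variation.

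These conditions permit strong confounding. For example, let $\tau=We$, where $W\in[1/2,2]$ depends in any way on $\bar X$ and on hidden variables, and $e$ is a unit exponential variable independent of $(W,\bar X)$. Then $\pi$ is positive, decreasing and bounded by 2, so (A2) and (A3) hold. Condition (A3) does have substantive content. It can fail if an omitted exposure affects survival and shares the rapid fluctuations of $X$.

The *identified set* $\mathcal I$ consists of those $b\in\mathcal G$ for which some model with slope function $b$, satisfying (A1)–(A3), yields the true distribution of the observed data. That model may have a different covariate law.

**Theorem 1.** *Suppose that model (1) and (A1)–(A3) hold.*

1. *The identified set is*
$$
\mathcal I=\big\{b\in\mathcal G:\ (b_t-\gamma_t)'X(t)\text{ is a semimartingale}\big\}.
$$
2. *If also $E\|\pi(A)\|_V<\infty$, then the supremum-norm distance from $\hat\gamma$ to $\mathcal I\cap\mathcal B$ tends to zero in probability.*

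All proofs are in the Appendix.

The process $b_t-\gamma_t$ is adapted and Lipschitz. Hence $\mathcal I=\mathcal G$ whenever $X$ is a semimartingale. A constant slope with $|\gamma|<K$ is identified among constant slopes if and only if $v'X$ fails to be a semimartingale for every $v\ne0$.

## 4. Sign-Based Estimators

When successive increments of $X$ are correlated, the direction of the latest increment is an effective test process. Let $\nu(z)=z/|z|$, with $\nu(0)=0$. For a lag $h$, put
$$
\nabla X(t)=X(t+h)-X(t),\qquad S(t)=\nu\{X(t)-X(t-h)\}\,I(h\le t\le1-h).
$$

**Constant slope.** Take $h=n^{-1/2}$. Let $\tilde\gamma$ minimize, over vectors $|b|\le K$, the norm of
$$
U_n(b;h,S)=\frac1n\sum_{i=1}^n\Delta_i\,e^{-b'X_i(Y_i)}\{S_i(Y_i-h)-S_i(Y_i)\}.
$$
Only the readings at $Y_i$, $Y_i-h$ and $Y_i-2h$ of the uncensored subjects are used.

**Coefficient curve.** Fix $H\in(0,1)$, an integer $m\ge2$, and $0<q_0<q_1<1$. Let $\mathcal G_m$ consist of the $b\in\mathcal G$ whose derivatives of orders up to $m-1$ are bounded by $K$ and $K$-Lipschitz. Set
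$$
\varepsilon_n=n^{-m(1-H)/(2m+1-H)},\qquad h=\varepsilon_n^{1/(1-H)} .
$$
Let $\mathcal N\subset\mathcal G_m$ be a smallest $\varepsilon_n$-net in the supremum norm, and put $\xi^{b,b^*}(t)=S(t)'\nu(b^*_t-b_t)$. Following the minimum distance idea of Yatracos (1985), define
$$
\check\gamma\in\arg\min_{b\in\mathcal N}\ \max_{b^*\in\mathcal N}|U_n(b;h,\xi^{b,b^*})| .
$$
With $\hat G$ the Kaplan–Meier estimator of $G$, let
$$
\check F(a)=\frac1n\sum_{i=1}^n\frac{\Delta_i\,I(A^{\check\gamma}_{i,Y_i}\le a)}{\max\{\hat G(Y_i),1/K\}},\qquad
\check\tau_q=\min\big[e^K,\ \inf\{a\ge q_0/K:\check F(a)\ge q\}\big],
$$
and $\check\beta(q)=\{-\log\check\tau_q,\ \check\gamma(\check\tau_q)'\}'$.

We need a uniform version of the earlier conditions and two conditions on the covariate.

**(A4)** $G(1)\ge1/K$ and $E\|\pi(A)\|_V\le K$. Almost surely, $\mathrm{pr}(T>1\mid\bar X)\ge1/K$ and $1/K\le\pi(A_t)\le K$ for all $t$.

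**(A5)** $E|X(t)-X(s)|^{2/H}\le K|t-s|^2$ for all $s,t$.

**(A6)** There is a sign $\kappa\in\{-1,1\}$ with the following property. For each $h<1/4$, divide $[h,1-h]$ into $\lceil h^{H-1}\rceil$ blocks of equal length. With probability at least $1-Kh$, every block $J$ and every unit vector $v$ satisfy
$$
\frac1{|J|}\int_J|\nabla X(t)|\,dt\le Kh^H,\qquad
\frac{\kappa}{|J|}\int_J\{v'\nabla X(t)\}\{v'S(t)\}\,dt\ge\frac{h^H}{K}.
$$

Condition (A6) says that increments have size $h^H$ and tend either to persist or to reverse. It is verified for fractional Brownian covariates in Section 5.

**Theorem 2.** *Suppose that model (1), (A1)–(A3), (A5) and (A6) hold.*

1. *Every $b\in\mathcal I$ equals $\gamma$ on $[0,\operatorname{ess\,sup}A_1]$.*

*Suppose also that (A4) holds. Then there is a constant $L$, depending only on $K,H,p,m,q_0,q_1$, for which the following hold.*

2. *If $\gamma$ is constant, then $E|\tilde\gamma-\gamma|\le Ln^{-(1-H)/2}$.*
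3. *If $\gamma\in\mathcal G_m$ and $\tau_{q_1}\le A_1$ almost surely, then*
$$
E\int_{q_0}^{q_1}|\check\beta(q)-\beta(q)|\,dq\le L\,n^{-m(1-H)/(2m+1-H)} .
$$

The condition $\tau_{q_1}\le A_1$ means that follow-up is long enough to reach level $q_1$. Neither rate can be improved, even with more data on each subject.

**Theorem 3.** *Let $K\ge4/(1-q_1)$, and fix any covariate law satisfying (A5). Suppose that this law is known, that $C=\infty$, and that the entire path $\bar X$ is observed. There is a $c>0$ such that the following hold for all large $n$.*

1. *Every estimator $\gamma_n$ has $E|\gamma_n-\gamma|\ge cn^{-(1-H)/2}$ in some model with constant $\gamma$ satisfying (A1)–(A4).*
2. *Every estimator $\beta_n$ has $E\int_{q_0}^{q_1}|\beta_n(q)-\beta(q)|dq\ge c\varepsilon_n$ in some model satisfying (A1)–(A4), with $\gamma\in\mathcal G_m$ and $\tau_{q_1}\le A_1$ almost surely.*

## 5. Examples

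### 5.1 Fractional Brownian covariates

**Proposition 1.** *Let $B$ have $p$ independent fractional Brownian coordinates with Hurst index $H\neq1/2$, and let $\Sigma$ be an invertible matrix. Let $R$ be a process whose paths share a Lipschitz constant; it may depend on $B$. If the law of $\bar X$ has a bounded density with respect to the law of $R+\Sigma B$, then (A5) and (A6) hold for all sufficiently large $K$.*

A simple instance is $B$ conditioned to remain in the unit ball. For this family, Theorems 2 and 3 give the minimax rates at every $H\ne1/2$. At $H=1/2$ the conditioned process is a semimartingale, by Girsanov's theorem, and $\mathcal I=\mathcal G$. Thus paths both rougher and smoother than Brownian motion identify the effect, and Brownian motion itself does not. The predictability of increments used here also underlies arbitrage with fractional Brownian motion (Rogers, 1997).

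### 5.2 The heart transplant design

In the Stanford design, $X(t)=V\,I(t\ge W)$. Here $W$ is the waiting time, and $V$ contains a constant, the age at transplant and the mismatch score, suitably scaled. This process has finite variation, so $\mathcal I=\mathcal G$. Some further restriction, such as the conditional quantile restriction of Gorfine et al. (2017), is therefore indispensable in this design.

## 6. Summary

In model (1) under (A1)–(A3), confounding can imitate exactly the semimartingale changes of the linear predictor. For covariates of fractional Brownian type with $H\ne1/2$, the quantile effects reached during follow-up are identified without an instrument or an exogeneity assumption, and under (A4) we obtained their minimax rates.

The proof of Part 2 of Theorem 2 uses the model only through the factorization in (2), with $g$ bounded above and below and $E\|g\|_V$ bounded. It therefore also covers the hazard $W\lambda_0(t)\exp\{\gamma'X(t)\}$ given $(W,\bar X)$, where the frailty $W$ depends arbitrarily on $\bar X$. For this, $W$ and $\lambda_0$ should be bounded above and away from zero, and $\lambda_0$ should have bounded variation.

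The results assume that the covariate is measured without error and acts on the clock without delay. The estimators $\hat\gamma$ and $\check\beta$ are theoretical constructions, and $\check\beta$ requires $H$ and $m$. We have not studied limiting distributions or finite-sample performance.

## Appendix

We write $x\lesssim y$ if $x\le Ly$ for a constant depending only on $K,H,p,m,q_0,q_1$, and $x\asymp y$ if the bound holds in both directions. The $O(\cdot)$ terms in the lemmas are uniform in the same sense.

The optional projection of a process $g$ is denoted by ${}^og$. It is a version of $E(g_t\mid\mathcal F_t)$. Standard facts about projections and semimartingales are taken from Dellacherie and Meyer (1982) and Protter (2005, Chapters II and III). One is used twice:

(F) An optional process agrees, $dt\times\mathrm{pr}$ almost everywhere, with a process predictable for the unaugmented filtration of $X$. The latter is a measurable function of $\{t,\bar X(t)\}$, and for $t>0$ it is $\sigma(\mathcal A)$-measurable.

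We also use the entropy bound $\log N(\varepsilon,\mathcal G_m,\|\cdot\|_\infty)\lesssim\varepsilon^{-1/m}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Note that $\mathcal G_2=\mathcal G$.

### Preliminary lemmas

**Lemma 1.** *Let $b,b^*\in\mathcal G$.*

*(a) The clock $A^b$ is well defined and Lipschitz. Almost everywhere, $dA_t^b/dt=\exp\{b_t'X(t)\}/D^b_t$, where*
$$
D^b_t=1-\dot b(A^b_t)'\int_0^tX(s)\exp\{b_t'X(s)\}\,ds\in[1/K,2].
$$
*Both $b_t$ and $D_t^b$ are Lipschitz in $t$, with constants $\lesssim\|\dot b\|_\infty+\mathrm{Lip}(\dot b)$.*

*(b) For $t>0$, $|\log A^b_t-\log A^{b^*}_t|\le|b_t-b^*_t|\asymp|b(A^b_t)-b^*(A^b_t)|$.*

*Proof.* For $t>0$, let $\psi_b(t,a)=\log a-\log\int_0^t\exp\{b(a)'X(s)\}ds$. Its derivative with respect to $\log a$ is $1-a\dot b(a)'x$, where $x$ is a weighted mean of the $X(s)$. This derivative lies in $[1/K,2]$. Also $\psi_b(t,te^{-K})\le0\le\psi_b(t,te^K)$. So there is a unique root, and it lies in $[te^{-K},te^K]$.

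Since $\psi_b$ is Lipschitz in $\log t$, so is $\log A^b_t$. Implicit differentiation at the continuity points of $X$ gives the stated derivative, which is bounded. The remaining claims of (a) follow from the formulas.

The first inequality in (b) follows from the defining equations and $|X|\le1$. It yields
$$
|b(A^b_t)-b^*(A^b_t)|\le|b_t-b_t^*|+K|A^b_t-A_t^{b^*}|\lesssim|b_t-b^*_t| .
$$
Conversely, $|\psi_{b^*}(t,A^b_t)|\le|b(A^b_t)-b^*(A^b_t)|$. Hence $|\log A_t^b-\log A_t^{b^*}|\le K|b(A^b_t)-b^*(A^b_t)|$, which gives the reverse bound. ∎

We write $D_t=D_t^\gamma$. By Lemma 1(b), the summands of $U_n$ are bounded and Lipschitz in $b$ for the supremum norm. The entropy bound and the bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) therefore give, for each $(h,\xi)$,
$$
E\sup_{b\in\mathcal G}|U_n(b;h,\xi)-u(b;h,\xi)|\lesssim n^{-1/2}. \tag{5}
$$

Call a càdlàg process *admissible* if it has locally integrable variation and an almost surely positive infimum. It need not be adapted. Under (A1)–(A3), the process $g$ in (2) is admissible.

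**Lemma 2.** *A process $Z$ is the optional projection of an admissible process if and only if it is a semimartingale with $\inf_tZ_t>0$ almost surely.*

*Proof.* Let $g$ be admissible. Then $gI_{[0,\sigma_k)}$ is the difference of two integrable nondecreasing càdlàg processes, whose optional projections are càdlàg submartingales. Thus ${}^og$ agrees with a semimartingale on $[0,\sigma_k)$ for each $k$, and so is a semimartingale (Protter, 2005, Theorem II.6). It is bounded below by the martingale $E\{\min(1,\inf g)\mid\mathcal F_t\}$. This martingale has a positive terminal value, and hence a positive infimum.

Conversely, let $Z$ be a semimartingale with a positive infimum. By the fundamental theorem of local martingales, $\int dZ/Z_-$ is the sum of a process of finite variation and a local martingale $N$, with $N_0=0$ and jumps bounded by $1/2$. Let $M$ be the stochastic exponential of $N$. It is a local martingale with a positive infimum, and $M\le3M_-/2$. By Itô's formula, both $\log Z-N$ and $\log M-N$ have finite variation. Hence $V=Z/M$ is adapted and càdlàg, with finite variation and a positive infimum.

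Put $\rho_0=0$ and $\rho_j=\inf\{t\le1:M_t>2^j\}$ for $j\ge1$, with $\inf\emptyset=\infty$. Almost surely only finitely many $\rho_j$ are finite. Define
$$
g_t=V_t\,M_{\rho_{j+1}\wedge1}\qquad\text{for }\rho_j\le t<\rho_{j+1}.
$$
The process $M$ stopped at $\rho_{j+1}$ is a bounded martingale, so ${}^og=VM=Z$. Clearly $g$ is càdlàg with a positive infimum. Let $\sigma_k$ be the smaller of $\rho_k$ and the first time that $V_0$ plus the accumulated variation of $V$ exceeds $k$. Then $\|gI_{[0,\sigma_k)}\|_V$ is bounded by a constant depending on $k$, and $\mathrm{pr}(\sigma_k=\infty)\to1$. ∎

### Proof of Theorem 1

*Part 1:* Let $P$ be the law of $\bar X$. Put $s=\mathrm{pr}(T>1\mid\bar X)$ and $\delta_t=\gamma_t-b_t$.

Suppose that $b\in\mathcal I$. Let $P^*$ and $g^*$ be the covariate law and the factor in (2) for a model with slope function $b$ that gives the same observed distribution. On the event $\{Y=1,\Delta=0\}$ the whole path is observed. In both models this event has positive conditional probability given almost every path. Hence $P$ and $P^*$ are equivalent, and they have the same augmented filtration. With $\Lambda=dP^*/dP$, the process $\Lambda g^*$ is admissible under $P$.

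The uncensored observations also have the same distribution in the two models. So, for every bounded measurable function $\phi_t$ of $\{t,\bar X(t)\}$,
$$
E\int_0^1\phi_t\,g_t\,e^{\gamma_t'X(t)}dt=E\int_0^1\phi_t\,\Lambda g^*_t\,e^{b_t'X(t)}dt .
$$
By (F), ${}^og_t\,e^{\gamma_t'X(t)}={}^o(\Lambda g^*)_t\,e^{b_t'X(t)}$ almost everywhere. Both sides are càdlàg, so almost surely they agree for all $t<1$. Therefore
$$
\delta_t'X(t)=\log{}^o(\Lambda g^*)_t-\log{}^og_t\qquad(t<1).
$$
The right side is a semimartingale by Lemma 2 and Itô's formula. A jump at $t=1$ does not affect this property.

Conversely, suppose that $\delta_t'X(t)$ is a semimartingale. Let $g^0_t=\pi(A_t)/D_t$. By Lemma 2, ${}^og^0_t\exp\{\delta_t'X(t)\}$ is a semimartingale with a positive infimum. By the same lemma it equals ${}^og^*_t$ for some admissible $g^*$. Consequently, for all $\phi$ as above,
$$
E\int_0^1\phi_t\,g^*_t\,e^{b_t'X(t)}dt=E\int_0^1\phi_t\,g^0_t\,e^{\gamma_t'X(t)}dt. \tag{6}
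$$
Put $\Lambda=s+\int_0^1g^*_te^{b_t'X(t)}dt>0$. Taking $\phi=1$ in (6) gives $E\Lambda=1$.

Define a new model with slope function $b$, covariate law $\Lambda\,dP$, and the same independent censoring. Let the conditional density of its baseline time be
$$
\pi^*(A^b_t)=g^*_tD^b_t/\Lambda\quad(0\le t\le1),\qquad \pi^*(a)=s/\Lambda\quad(A^b_1<a<A^b_1+1),
$$
and zero elsewhere. By Lemma 1(a), $\pi^*$ integrates to one. Conditions (A1) and (A2) are immediate. Condition (A3) holds because the factor $\Lambda$ cancels in expectations under $\Lambda\,dP$.

On $\{T>1\}$ the path has distribution $s\,dP$ in both models. On $\{T\le1\}$ the pair $\{T,\bar X(T)\}$ has the same distribution in both, by (6). Independent censoring preserves these equalities, so $b\in\mathcal I$.

*Part 2:* Let $\Gamma_k(b)=\max_{j\le k}|u(b;h_j,\xi^j)|/h_j$ and $\Gamma=\sup_k\Gamma_k$. By (4), $\Gamma(\gamma)<\infty$. We first show that $\Gamma(b)<\infty$ implies $b\in\mathcal I$.

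Fix a dyadic lag $h$, and consider the sign of the optional projection of $Q_{t+h}-Q_t$, taking zero to be positive. By (F), this process is a limit in measure of processes $2I_B-1$ with $B\in\mathcal A$. Since $\sup Q$ is integrable, (3) gives
$$
\int_0^{1-h}E\,|E(Q_{t+h}-Q_t\mid\mathcal F_t)|\,dt\le h\,\Gamma(b).
$$
Let $t_0<\dots<t_N<1$ be dyadic, and take $h$ so small that they are all multiples of $h$. Splitting each increment into steps of length $h$ and using the tower property, we obtain
$$
\frac1h\int_0^h\sum_iE\,|E(Q_{t_{i+1}+r}-Q_{t_i+r}\mid\mathcal F_{t_i})|\,dr\le\Gamma(b).
$$
Let $h\to0$. As $Q$ is right-continuous in $L^1$,
$$
\sum_iE\,|E(Q_{t_{i+1}}-Q_{t_i}\mid\mathcal F_{t_i})|\le\Gamma(b).
$$
Approximation from the right extends this to all partitions of $[0,1)$. Adding the point 1 costs at most $2E\sup Q$. Thus the càdlàg process ${}^oQ={}^og\exp(\delta'X)$ is a quasimartingale, and hence a semimartingale by Rao's theorem. So is $\delta'X=\log{}^oQ-\log{}^og$, and $b\in\mathcal I$ by Part 1.

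For $\eta>0$, let $\mathcal C$ be the compact set of $b\in\mathcal B$ at distance at least $\eta$ from $\mathcal I\cap\mathcal B$. On $\mathcal C$ the continuous functions $\Gamma_k$ increase to infinity. By compactness, $\inf_{\mathcal C}\Gamma_k\to\infty$. On the other hand, (5) and the choice of $k_n$ give $\Gamma_{k_n}(\hat\gamma)\le\Gamma(\gamma)+o_p(1)$. Hence $\mathrm{pr}(\hat\gamma\in\mathcal C)\to0$. ∎

### Proof of Theorem 2

The weight $g_t$ may depend on the future of the path, so we cannot condition on $\mathcal F_t$ to evaluate (3). The next lemma works path by path instead.

**Lemma 3.** *Let $z_t\in\mathbb R^p$ be bounded by $L$ and $L$-Lipschitz, and let $w_t\in[1/L,L]$ be measurable. There are $c,L'>0$, depending only on $K,L,p$, such that on the event in (A6)*
$$
\kappa\int_h^{1-h}w_t\,\{z_t'\nabla X(t)\}\{S(t)'\nu(z_t)\}\,dt\ \ge\ ch^H\int_0^1|z_t|\,dt-L'h\Big(1+\sum_J\operatorname{osc}_Jw\Big).
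$$
*Here $\operatorname{osc}_J$ is the oscillation over the block $J$, and the blocks are taken half-open.*

*Proof.* The integrand equals $\nabla X(t)'W_tS(t)$, where $W_t=w_tz_t\nu(z_t)'$. This matrix is positive semidefinite, with trace $w_t|z_t|$. The map $z\mapsto z\nu(z)'$ is Lipschitz, so $\operatorname{osc}_JW$ is at most a constant times $\operatorname{osc}_Jw+|J|$.

Let $W_J$ be the value at the left endpoint of $J$. The second inequality of (A6) gives
$$
\kappa\int_J\nabla X(t)'W_JS(t)\,dt\ge h^H|J|\operatorname{tr}(W_J)/K .
$$
Replace $W_J$ by $W_t$ on the left, and $|J|\operatorname{tr}W_J$ by $\int_J\operatorname{tr}W_t\,dt$ on the right. By the first inequality of (A6), the error is at most a constant times $h^H|J|\operatorname{osc}_JW$. Since $h^H|J|\le h$, summing over the blocks proves the claim with $\int_h^{1-h}|z_t|dt$ on the right. The two end intervals contribute at most a constant times $h$. ∎

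**Lemma 4.** *Assume (A1)–(A6), and let $h<1/4$. For $b\in\mathcal G$, put $d(b)=E\int_0^1|\gamma_t-b_t|\,dt$. For every test process $\xi$ and every $b^*\in\mathcal G$,*
$$
|u(b;h,\xi)|\lesssim h+h^H\|b-\gamma\|_\infty, \tag{7}
$$
$$
h^Hd(b)\lesssim|u(b;h,\xi^{b,b^*})|+h+h^H\|b^*-\gamma\|_\infty. \tag{8}
$$

*Proof.* By (A4), $g\asymp1$ and $E\|g\|_V\lesssim1$. Since $\delta_t$ is Lipschitz,
$$
Q_{t+h}-Q_t=Q_t\big[\exp\{\delta_t'\nabla X(t)\}-1\big]+O(|g_{t+h}-g_t|+h).
$$
The remainder contributes $O(h)$ to (3). By (A5), $E|\nabla X(t)|\lesssim h^H$, and by Lemma 1(b), $|\delta_t|\lesssim\|b-\gamma\|_\infty$. This proves (7).

For (8), let $t_J$ be the left endpoint of the block containing $t$, and put
$$
z_t=b^*_t-b_t,\qquad w_t=g_te^{\delta_t'X(t_J)},\qquad y_t=h^{-H}|\nabla X(t)|\,\{|\nabla X(t)|+|X(t)-X(t_J)|\}.
$$
We have $|z_t-\delta_t|\lesssim\|b^*-\gamma\|_\infty$. A Taylor expansion gives
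$$
Q_t\big[\exp\{\delta_t'\nabla X(t)\}-1\big]=w_tz_t'\nabla X(t)+O\big\{h^H|\delta_t|y_t+\|b^*-\gamma\|_\infty|\nabla X(t)|\big\}.
$$

Apply Lemma 3 to the main term. Here $\sum_J\operatorname{osc}_Jw\lesssim1+\|g\|_V$. The event in (A6) fails with probability at most $Kh$, and the integrand is bounded. Hence the main term contributes at least
$$
ch^Hd(b)-O(h+h^H\|b^*-\gamma\|_\infty)
$$
to $\kappa u(b;h,\xi^{b,b^*})$.

For the remainder, (A5), the Cauchy–Schwarz inequality and $t-t_J\le h^{1-H}$ give $Ey_t^{1/H}\lesssim h^{1-H}$. For any $\eta>0$ we have $y\le\eta+\eta^{1-1/H}y^{1/H}$. Therefore
$$
h^HE\int_h^{1-h}|\delta_t|y_t\,dt\le\eta h^Hd(b)+O(\eta^{1-1/H}h).
$$
Taking $\eta$ to be a sufficiently small constant proves (8). ∎

*Part 1:* Let $b\in\mathcal I$, so that $Z_t=\delta_t'X(t)$ is a semimartingale. Put $\xi(t)=S(t)'\nu(\delta_t)$ and $\zeta_t=h^{-1}\int_{t-h}^t\xi(r)\,dr$. The process $\zeta$ is adapted, Lipschitz and bounded by one, and $\zeta_0=\zeta_1=0$. Integration by parts gives
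$$
\int_0^1\zeta_t\,dZ_t=\frac1h\int_h^{1-h}(Z_{t+h}-Z_t)\,\xi(t)\,dt .
$$
The integrals of predictable processes bounded by one against a fixed semimartingale are bounded in probability. So the left side is $O_p(1)$ as $h\to0$.

Now $Z_{t+h}-Z_t=\delta_t'\nabla X(t)+O(h)$. By Lemma 3 with $w=1$ and $z=\delta$, with probability at least $1-Kh$, the right side multiplied by $\kappa$ is at least $ch^{H-1}\int_0^1|\delta_t|dt-O(1)$. As $H<1$, it follows that $\delta\equiv0$ almost surely. By Lemma 1(b), $b=\gamma$ on $[0,A_1]$ almost surely, which is the claim.

*Part 2:* The losses in Parts 2 and 3 are bounded, so we may assume that $h<1/4$. For a constant $b$, apply (8) with $b^*=\gamma$. Then $\xi^{b,\gamma}=S'\nu(\gamma-b)$, so
$$
h^H|b-\gamma|\lesssim|u(b;h,S)|+h .
$$
By the definition of $\tilde\gamma$,
$$
|u(\tilde\gamma;h,S)|\le|u(\gamma;h,S)|+2\sup_b|U_n(b;h,S)-u(b;h,S)| .
$$
Apply (4) and (5) to each coordinate of $S$. This gives $E|\tilde\gamma-\gamma|\lesssim h^{-H}(h+n^{-1/2})=2n^{-(1-H)/2}$.

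*Part 3:* The tuning constants satisfy $h^H\varepsilon_n=h=(\varepsilon_n^{-1/m}/n)^{1/2}$. Let $\Omega_n$ be the maximum of $|(U_n-u)(b;h,\xi^{b,b^*})|$ over $b,b^*\in\mathcal N$. Hoeffding's inequality and the entropy bound give $E\Omega_n\lesssim h$.

Choose $b^0\in\mathcal N$ with $\|b^0-\gamma\|_\infty\le\varepsilon_n$. By (7), the criterion defining $\check\gamma$ is at most $O(h)+\Omega_n$ at $b^0$, and hence also at $\check\gamma$. Inequality (8), with $b=\check\gamma$ and $b^*=b^0$, gives $h^Hd(\check\gamma)\lesssim h+\Omega_n$. Thus
$$
E\,d(\check\gamma)\lesssim\varepsilon_n. \tag{9}
$$

Next let $F_1(a)=\mathrm{pr}(\tau\le a,\ T\le1)$. Since $\tau_{q_1}\le A_1$, the function $F_1$ agrees on $[0,\tau_{q_1}]$ with the distribution function of $\tau$, whose density is at most $K$ there. So for $q\in[q_0,q_1]$, $\tau_q$ is the $q$th quantile of $F_1$ and lies in $[q_0/K,e^K]$. Computing the area between the two graphs in both directions gives
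$$
\int_{q_0}^{q_1}|\check\tau_q-\tau_q|\,dq\le\int_0^{e^K}|\check F(a)-F_1(a)|\,da. \tag{10}
$$
We bound the expectation of the right side in three steps.

First, replacing $\max(\hat G,1/K)$ by $G$ costs $O(n^{-1/2})$. Indeed, $\mathrm{pr}(T>1)\ge1/K$, so the inequality of Bitouzé, Laurent and Massart (1999) gives
$$
\mathrm{pr}\Big\{n^{1/2}\sup_{t<1}|\hat G(t)-G(t)|>Kx\Big\}\le2.5\exp(-2x^2+L_0x)
$$
for an absolute constant $L_0$.

Second, replace $A^{\check\gamma}_{i,Y_i}$ by $\tau_i$ for the uncensored subjects. By Lemma 1(b), the cost is at most a constant times $n^{-1}\sum_i\Delta_i|b_{i,Y_i}-\gamma_{i,Y_i}|$, evaluated at $b=\check\gamma$. For each fixed $b$ this average has mean $O\{d(b)\}$, by (2). Its maximal deviation from the mean over $\mathcal N$ has expectation $O(h)$. By (9), the expected cost is $O(\varepsilon_n)$.

Third, what remains is an average of bounded independent variables with mean $F_1(a)$. Its expected error is $O(n^{-1/2})$.

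Hence (10) has expectation $O(\varepsilon_n)$. Finally, $\check\gamma$ is Lipschitz, so
$$
\int_{q_0}^{q_1}|\check\beta(q)-\beta(q)|\,dq\lesssim\int_{q_0}^{q_1}|\check\tau_q-\tau_q|\,dq+\int_0^{\tau_{q_1}}|\check\gamma(a)-\gamma(a)|\,da .
$$
The substitution $a=A_t$ and Lemma 1 bound the last integral by a constant times $d(\check\gamma)$. The claim follows from (9). ∎

### Proof of Theorem 3

We construct confounding that cancels the effect of the covariate, except for its fluctuations over times shorter than $h$.

Let $\lambda=(1+q_1)/2$, and let $c_0>0$ be a small constant. For small $h$, put $\alpha=c_0h^{1-H}$ and $X^h(t)=X(h\lfloor t/h\rfloor)$. Consider any $\gamma\in\mathcal G$ with $\|\gamma\|_\infty\le\alpha$ and $\|\dot\gamma\|_\infty+\mathrm{Lip}(\dot\gamma)\lesssim c_0$. Define
$$
\pi(A_t)=\lambda D_t\exp\{-\gamma_t'X^h(t)\}\qquad(0\le t\le1),
$$
and spread the remaining mass uniformly on $(A_1,A_1+1)$. The conditional density of $T$ on $[0,1]$ is then
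$$
f_t=\lambda\exp\big[\gamma_t'\{X(t)-X^h(t)\}\big]\in[\lambda e^{-2\alpha},\lambda e^{2\alpha}].
$$

For small $h$, we have $\mathrm{pr}(T>1\mid\bar X)\ge(1-q_1)/4\ge1/K$. For small $c_0$, also $1/4\le\pi(A_t)\le2$. By Lemma 1(a), $D_t$ and $\gamma_t$ have variation $O(c_0)$. By (A5), the expected variation of $\alpha X^h$ is $O(\alpha h^{H-1})=O(c_0)$. Hence (A1)–(A4) hold when $c_0$ is small.

Let $P_\gamma$ be the resulting law of $\{\bar X,\min(T,1)\}$. Under $P_0$ we have $f_t=\lambda$. Bounding the Kullback–Leibler divergence by the chi-squared divergence and using (A5),
$$
\mathrm{KL}(P_\gamma,P_0)\le E\left[\int_0^1\frac{(f_t-\lambda)^2}{\lambda}dt+\frac{\{\int_0^1(f_t-\lambda)dt\}^2}{1-\lambda}\right]\lesssim\alpha^2h^{2H}=c_0^2h^2. \tag{11}
$$

*Part 1:* Take $h=n^{-1/2}$ and a unit vector $v$. Compare the constant slopes $0$ and $\alpha v$. By (11), the divergence between the two samples is $O(c_0^2)$, while the slopes differ by $c_0n^{-(1-H)/2}$. Le Cam's two-point bound gives the claim.

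*Part 2:* Let $M=\lceil n^{(1-H)/(2m+1-H)}\rceil$. Divide $[q_0/\lambda,q_1/\lambda]$ into $M$ intervals of length $\ell$, with left endpoints $a_j$. Take $h=\ell^{m/(1-H)}$. Then $\alpha=c_0\ell^m\asymp c_0\varepsilon_n$ and $nh^2\lesssim M$.

Fix a nonzero smooth function $\varphi$, supported in $(0,1)$, with $0\le\varphi\le1$. For $\omega\in\{0,1\}^M$, put
$$
\gamma^\omega(a)=\alpha v\sum_{j=1}^M\omega_j\,\varphi\{(a-a_j)/\ell\}.
$$
Its derivatives of orders up to $m$ are $O(c_0)$. So $\gamma^\omega\in\mathcal G_m$ for small $c_0$, and the construction applies.

Since $te^{-\alpha}\le A_t\le te^\alpha$, we have $\mathrm{pr}(\tau\le a)=\lambda a\,e^{O(\alpha)}$ for $a\le e^{-\alpha}$. Thus $\tau_q=q/\lambda+O(\alpha)$ uniformly in $q\le q_1$. In particular $\tau_{q_1}\le A_1$ for large $n$. The slope component of $\beta(q)$ equals
$$
\gamma^\omega(\tau_q)=\gamma^\omega(q/\lambda)+O(\alpha^2/\ell)=\gamma^\omega(q/\lambda)+o(\alpha).
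$$

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides the zero vector and at least $2^{M/8}$ other vectors $\omega$, at mutual Hamming distance at least $M/8$. By the last display, the corresponding curves $\beta$ are separated in $L^1[q_0,q_1]$ by a constant times $\alpha$. By (11), $n\,\mathrm{KL}(P_{\gamma^\omega},P_0)\lesssim c_0^2M$. For small $c_0$ this is less than $(1/16)\log2^{M/8}$. The Fano-type bound of Tsybakov (2009, Theorem 2.5) then shows that the maximal risk of any estimator is at least a constant times $\alpha$. ∎

### Proof of Proposition 1

A bounded density increases probabilities and moments by at most a constant factor. It therefore suffices to verify the bounds for $R+\Sigma B$. Condition (A5) follows from Gaussian moments and the Lipschitz bound on $R$.

Consider the stationary Gaussian process
$$
Z_r=(x_r,y_r)=\big(\Sigma\{B(r)-B(r-1)\},\ \Sigma\{B(r+1)-B(r)\}\big).
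$$
We have $E(y_r\mid x_r)=\varrho x_r$, where $\varrho=2^{2H-1}-1\ne0$. So $E\{y_r\nu(x_r)'\}=\varrho E(x_rx_r'/|x_r|)$ is a definite matrix. Take $\kappa$ to be the sign of $\varrho$.

Let $F(x,y)$ be either $|y|$ or an entry of $y\nu(x)'$. Evaluate $F$ at the backward and forward increments of $R+\Sigma B$ at lag $h$, divided by $h^H$. It is enough to show, for each $\eta>0$, that with probability $1-o(h)$ all the block averages are within $3\eta$ of $EF(Z_0)$.

The function $F$ is bounded in absolute value by $|y|$, and is continuous off the null set $\{x=0\}$. For $k\ge2$, put
$$
F^-(z)=\inf_{\tilde z}\{F(\tilde z)+k|z-\tilde z|\},\qquad F^+(z)=\sup_{\tilde z}\{F(\tilde z)-k|z-\tilde z|\}.
$$
These functions are $k$-Lipschitz, satisfy $-|y|\le F^-\le F\le F^+\le|y|$, and converge to $F$ at its continuity points as $k\to\infty$. Fix $k$ so that their means are within $\eta$ of $EF(Z_0)$.

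The trend $R$ changes the normalized increments by $O(h^{1-H})$. For small $h$ it therefore changes $F^\pm$ by less than $\eta$. Without the trend, self-similarity shows that the average over a block $J$ has the law of $N^{-1}\int_0^NF^\pm(Z_r)\,dr$, where $N=|J|/h\ge h^{-H}/4$.

This functional is $kN^{-1/2}$-Lipschitz on $L^2[0,N]$. The covariance of $Z$ at lag $r$ is $O\{(1+|r|)^{2H-2}\}$. By Schur's test, its covariance operator on $L^2[0,N]$ has norm $O\{N^{\max(2H-1,0)}\}$. Gaussian concentration then bounds the probability of a deviation of $\eta$ from the mean by $2\exp\{-cN^{\min(1,2-2H)}\}$.

A union bound over at most $2/h$ blocks and finitely many functions gives probability $o(h)$. This proves (A6) for small $h$. For the remaining $h$, enlarge $K$ so that $Kh\ge1$. ∎
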